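# Diagonalizing singularities: a short proof of the oracle inequality for lifted trace norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the oracle inequality of Richard, Bach and Vert for least squares penalized by the trace norm of a linear function of the unknown. In suitable bases the penalty is bounded below by a trace, which merges with the noise into a single matrix. Summing the squares of its entries along one row and one column then gives the main estimate. The proof uses no subdifferential calculus, and it lowers the constant in the remainder from 1 to the optimal value 25/36. We also correct a normalization error in the printed statement.

## 1. Introduction

Matrices that are both sparse and of low rank arise in clique detection, covariance estimation and multitask learning. To estimate them, Richard et al. (2013) penalize the trace norm of a linear image $\Lambda(X)$ of the unknown, chosen so that $\operatorname{rank}\Lambda(X)$ measures the two structures together. Their main guarantee, Proposition 1 of that paper, says that the estimator predicts as well as any admissible $X$, up to a remainder proportional to $\operatorname{rank}\Lambda(X)$.

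Two methods are commonly used for such bounds. Koltchinskii et al. (2011, Theorem 2), who treat $\Lambda=\mathrm{Id}$, combine first-order optimality conditions with the description of the subdifferential of the trace norm. Richard et al. adapt this argument, and Luu et al. (2017) develop a version for general gauges. The second method relies on decomposability of the norm (Bellec et al., 2017) or on the related triangle property (van de Geer, 2016; Elsener & van de Geer, 2018). It is shorter, but loses too much in the constant to give the stated inequality.

In this note we give an elementary argument that loses nothing in the constant. Section 2 explains the idea and its relation to earlier proofs. Section 3 states the result and shows that it is optimal, and Section 4 discusses extensions. The proofs are in the appendix.

Throughout, $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the trace, operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The matrix $I$, possibly rectangular, has ones on its diagonal and zeros elsewhere. If $A=U\Sigma V^\top$ is a reduced singular value decomposition, we set
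$$\mathcal P_A^\perp(Z)=(I-UU^\top)Z(I-VV^\top),\qquad \mathcal P_A(Z)=Z-\mathcal P_A^\perp(Z).$$
The only matrix facts behind the main proof are the singular value decomposition and Hölder's inequality $\langle A,B\rangle\le\|A\|_{op}\|B\|_*$.

## 2. Separate or merge noise and penalty?

Let $A$ be the lifted competitor, of rank $r$, and $A+D$ the lifted estimator. Let $W$ be the rescaled lifted noise, for which the calibration of the penalty gives $\|W\|_{op}\le2/3$. The quantity to control is
$$g=\langle W,D\rangle+\|A\|_*-\|A+D\|_*.$$
With $T=\mathcal P_A(D)$, a bound $g\le c\sqrt r\,\|T\|_F$ leads to the constant $c^2/4$ in the oracle inequality. We therefore need $c\le2$.

### 2.1. Separating: the earlier bounds

Decomposability gives $g\le\frac53\|T\|_*$. Since $T$ may have rank $2r$, this yields $c=5\sqrt2/3>2$. Koltchinskii et al. and Richard et al. instead select a subgradient at $A$ and estimate its contribution apart from that of the noise. Only the noise then pays the factor $\sqrt2$, and $c=1+2\sqrt2/3$. Each contribution has to be estimated twice: once to place the error in a cone, and once to bring in the rank.

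### 2.2. Merging: one matrix and $r$ crosses

Choose bases in which $A$ and $\mathcal P_A^\perp(D)$ are both diagonal and nonnegative. The trace is at most the trace norm, so
$$g\le\langle W-I,D\rangle.$$
Call the union of row $i$ and column $i$ the $i$-th *cross*. The matrix $T$ is supported on $r$ crosses, and a one-line computation shows that $W-I$ has Euclidean length at most $5/3$ on each of them. Hence $c=5/3$, and the rank of $T$ plays no role.

| Step | Koltchinskii et al.; Richard et al. | This note |
|---|---|---|
| Optimality | Normal cone, sum rule, monotonicity of subdifferentials | Comparison along a segment |
| Penalty | Subdifferential of the trace norm, element chosen by duality | Trace $\le$ trace norm |
| Estimates | Two pairings, and a bound on the rank of the projection | One pairing |
| Constant | $(1+2\sqrt2/3)^2/4\approx0.94$ | $25/36\approx0.69$, optimal |

Several ingredients are borrowed. The overall plan of using strong convexity, entering a cone and completing a square is that of Koltchinskii et al., and $I$ is essentially their subgradient written in coordinates. The segment argument is standard; see van de Geer (2016) and, for the resulting inequality, Bellec et al. (2017, Proposition 3.2). The simultaneous diagonalization is the one behind the additivity lemma of Recht et al. (2010). Adapted bases and the trace bound appear in the null space analysis of Oymak & Hassibi (2010). The step we have not found in earlier work is the joint estimate of noise and penalty on crosses.

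## 3. Guarantees for lifted trace norm regression

### 3.1. Setting

We observe $y=\omega(X^\star)+\epsilon\in\mathbb R^d$, where $X^\star\in\mathbb R^{n\times m}$ and $\omega(X)=(\langle\Omega_i,X\rangle)_{i\le d}$. Put
$$M=\sum_{i=1}^d\epsilon_i\Omega_i,\qquad R(X)=\frac1d\|\omega(X-X^\star)\|_2^2.$$
A *lifting* is a nonzero linear map $\Lambda:\mathbb R^{n\times m}\to\mathbb R^{n'\times m'}$, and $\|\Lambda\|$ is its operator norm for the Frobenius norms. Given $\lambda>0$ and a convex set $\mathcal S$, which need not be a cone, let $\widehat X$ be any minimizer over $\mathcal S$ of
$$\mathcal L(X)=\frac1d\|\omega(X)-y\|_2^2+\lambda\|\Lambda(X)\|_*.$$
The following assumption and definition are those of Richard et al.

**Assumption 1** *The lifting is orthogonal: $\Lambda^*\Lambda=\|\Lambda\|^2\,\mathrm{Id}$.*

**Definition 1** *The cone $\mathcal C(X,\kappa,\Lambda)$ consists of all $B\in\mathbb R^{n\times m}$ with*
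$$\|\mathcal P^\perp_{\Lambda(X)}(\Lambda(B))\|_*\le\kappa\,\|\mathcal P_{\Lambda(X)}(\Lambda(B))\|_*.$$
*The restricted eigenvalue $\mu_{\kappa,\Lambda}(X)\in[0,\infty]$ is the infimum of the $\mu>0$ for which, throughout this cone,*
$$\|\mathcal P_{\Lambda(X)}(\Lambda(B))\|_F\le\frac{\mu}{\sqrt d}\|\omega(B)\|_2.$$

### 3.2. The oracle inequality

The result is deterministic and holds for every value of the noise satisfying its hypothesis.

**Proposition 1** *If Assumption 1 holds and $\lambda\ge\frac3d\|\Lambda(M)\|_{op}/\|\Lambda\|^2$, then*
$$R(\widehat X)\le\inf_{X\in\mathcal S}\Big\{R(X)+\frac{25}{36}\,\lambda^2\mu_{5,\Lambda}(X)^2\operatorname{rank}\Lambda(X)\Big\}.\tag{1}$$

This is Proposition 1 of Richard et al., with $25/36$ in place of $1$ and with one necessary correction. Their printed statement omits the factor $1/d$ in both prediction errors, and in that form it is false (Section 3.3). Their proof is normalized as in (1) until its last display, where an extra $1/d$ enters the remainder. Theorem 2 of Koltchinskii et al. is also normalized as in (1).

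The same proof covers the variant with a stronger design condition and a smaller $\lambda$.

**Corollary 1 (Restricted isometry)** *Let Assumption 1 hold, and suppose that $\frac1d\|\omega(X_1-X_2)\|_2^2\ge\mu^{-2}\|X_1-X_2\|_F^2$ for all $X_1,X_2\in\mathcal S$. If $\lambda\ge\frac2d\|\Lambda(M)\|_{op}/\|\Lambda\|^2$, then*
$$R(\widehat X)\le\inf_{X\in\mathcal S}\big\{R(X)+\lambda^2\mu^2\|\Lambda\|^2\operatorname{rank}\Lambda(X)\big\}.$$

The constant $1$ replaces the $((1+\sqrt2)/2)^2$ of Richard et al. and, for fixed designs, of Koltchinskii et al. (2011, Theorem 1). The factor $\|\Lambda\|^2$, absent from the former paper, is forced by the invariance of the problem under $(\Lambda,\lambda)\mapsto(a\Lambda,\lambda/a)$ for $a>0$.

### 3.3. Optimality of the constants

Take $n=m=r$, $d=r^2$, $\Lambda=\mathrm{Id}$, $\mathcal S=\mathbb R^{r\times r}$ and $\omega(X)=\sqrt d\,\mathbf{vec}(X)$. Let $X^\star=6I$, $\lambda=6$ and $\epsilon=-s\,\omega(I)$ with $0\le s\le3$. This value of the noise has positive probability for i.i.d. entries uniform on $\{0,\pm s\sqrt d\}$. We have $\|M\|_{op}/d=s$ and $\mu_{5,\Lambda}(X^\star)=1$. Moreover
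$$\mathcal L(X)\ge\|X-(6-s)I\|_F^2+6\operatorname{tr}X=\|X-(3-s)I\|_F^2+\text{const},$$
with equality at $X=(3-s)I$. Thus $\widehat X=(3-s)I$ and $R(\widehat X)=(3+s)^2r$. We compare with $X=X^\star$.

- For $s=2$, Proposition 1 applies and $R(\widehat X)=\frac{25}{36}\lambda^2r$. Its constant is optimal for every rank.
- For $s=3$, Corollary 1 applies with $\mu=1$ and $R(\widehat X)=\lambda^2r$. Its constant is optimal too.
- For $s=0$ and $r=3$, the printed statement without $1/d$ would give $243\le108$.

## 4. Discussion and perspectives

**General liftings.** In Proposition 1, orthogonality serves only to produce a matrix $W$ with $\lambda\Lambda^*(W)=2M/d$ and $\|W\|_{op}\le2/3$. So (1) holds for every injective lifting once $\lambda\ge\frac3d\|\Lambda((\Lambda^*\Lambda)^{-1}M)\|_{op}$. This includes the trace Lasso $x\mapsto\|P\operatorname{Diag}(x)\|_*$ of Grave et al. (2011) whenever $P$ has no zero column, a penalty that Richard et al. leave outside their analysis. Luu et al. (2017) also allow composition with injective maps in their framework.

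**Exact recovery.** Richard et al. state a separate result, their Proposition 2, on recovering $X^\star$ by minimizing $\|\Lambda(X)\|_*$ subject to $\omega(X)=\omega(X^\star)$. It cannot hold as printed. For $\Lambda=\mathrm{Id}$ and $X^\star=I$ of size at least $2\times2$, it asserts that one measurement suffices, whereas one linear constraint always admits a minimizer of rank at most one. Our lemma supplies a valid substitute.

**Corollary 2 (Gaussian measurements)** *Let Assumption 1 hold, let $X^\star\ne0$, and let $G,\Omega_1,\dots,\Omega_d$ be independent standard Gaussian matrices. Put*
$$b=2\sqrt{\operatorname{rank}\Lambda(X^\star)}\;\mathbb E\|\Lambda(G)\|_{op}/\|\Lambda\|.$$
*If $d\ge b^2+1$, then $X^\star$ is the unique solution with probability at least $1-e^{-(\gamma_d-b)^2/2}$, where $\gamma_d\ge\sqrt{d-1}$ is the mean length of a standard Gaussian vector in $\mathbb R^d$.*

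## Appendix

**Proof of Proposition 1.** We use one lemma, proved below.

**Lemma 1** *Let $A,D,W$ be matrices of the same size with $\|W\|_{op}\le\theta\le1$. Put $r=\operatorname{rank}A$, $T=\mathcal P_A(D)$ and $N=\mathcal P_A^\perp(D)$. Then*
$$\langle W,D\rangle+\|A\|_*-\|A+D\|_*\le(1+\theta)\min\{\|T\|_*,\sqrt r\,\|T\|_F\}-(1-\theta)\|N\|_*.$$

Fix $X\in\mathcal S$ and set
$$A=\Lambda(X),\quad D=\Lambda(\widehat X-X),\quad W=\frac{2\Lambda(M)}{\lambda d\|\Lambda\|^2},\quad q=\frac{\|\omega(\widehat X-X)\|_2}{\sqrt d}.$$
The loss is quadratic and the penalty is convex, so for $0<t<1$,
$$\mathcal L(\widehat X)\le\mathcal L\big((1-t)\widehat X+tX\big)\le(1-t)\mathcal L(\widehat X)+t\mathcal L(X)-t(1-t)q^2.$$
Rearranging, dividing by $t$ and letting $t\to0$ gives $\mathcal L(\widehat X)+q^2\le\mathcal L(X)$. Assumption 1 gives $\frac2d\langle\epsilon,\omega(\widehat X-X)\rangle=\lambda\langle W,D\rangle$, so after expanding the squares this reads
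$$R(\widehat X)-R(X)+q^2\le\lambda\big(\langle W,D\rangle+\|A\|_*-\|A+D\|_*\big).\tag{2}$$

We may assume that $R(\widehat X)>R(X)$ and $\mu=\mu_{5,\Lambda}(X)<\infty$. The right side of (2) is then positive, so Lemma 1 with $\theta=2/3$ gives $\|N\|_*\le5\|T\|_*$. Thus $\widehat X-X\in\mathcal C(X,5,\Lambda)$, and $\|T\|_F\le\mu q$. By (2) and the lemma,
$$R(\widehat X)-R(X)\le\tfrac53\lambda\mu\sqrt r\,q-q^2\le\tfrac{25}{36}\lambda^2\mu^2r.\qquad\square$$

**Proof of Lemma 1.** The statement is invariant under orthogonal changes of basis on the left and on the right. The matrices $A$ and $N$ have orthogonal column spaces and orthogonal row spaces, so their singular vectors together extend to orthonormal bases. In these bases $A$ and $N$ are diagonal and nonnegative, $A$ occupies the first $r$ diagonal positions, and $T_{ij}=0$ whenever both $i>r$ and $j>r$.

Put $K=W-I$. Since $\|A\|_*=\langle I,A\rangle$ and $\|A+D\|_*\ge\langle I,A+D\rangle$, the left side in the lemma is at most
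$$\langle K,D\rangle=\langle K,T\rangle+\sum_i(W_{ii}-1)N_{ii}\le\langle K,T\rangle-(1-\theta)\|N\|_*.$$
Hölder's inequality gives $\langle K,T\rangle\le(1+\theta)\|T\|_*$.

For the other bound, fix $i\le r$ and let $w=W_{ii}$, so that $1+w\ge1-\theta\ge0$. Every row and column of $W$ has length at most $\theta$. Hence the squares of the entries of $K$ lying in row $i$ or column $i$ sum to at most
$$(1-w)^2+2(\theta^2-w^2)=2+2\theta^2-(1+w)^2\le(1+\theta)^2.$$
These $r$ crosses cover the support of $T$, so Cauchy–Schwarz gives $\langle K,T\rangle\le(1+\theta)\sqrt r\,\|T\|_F$. $\square$

This completes the proof of the main result.

**Proof of Corollary 1.** Apply Lemma 1 with $\theta=1$ in (2), and use $\|T\|_F\le\|D\|_F\le\|\Lambda\|\mu q$. This gives
$$R(\widehat X)-R(X)\le2\lambda\mu\|\Lambda\|\sqrt r\,q-q^2\le\lambda^2\mu^2\|\Lambda\|^2r.\qquad\square$$

**Proof of Corollary 2.** We use Corollary 3.3 of Chandrasekaran et al. (2012). For a norm $f$, let $w=\mathbb E\sup_H\langle G,H\rangle/\|H\|_F$, the supremum being over all $H\ne0$ with $f(X^\star+H)\le f(X^\star)$. That result says that if $d\ge w^2+1$, then $X^\star$ is the unique minimizer of $f$ given $d$ Gaussian measurements, with probability at least $1-e^{-(\gamma_d-w)^2/2}$.

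Take $f=\|\Lambda(\cdot)\|_*$. Since $b\le\gamma_d$, it suffices to show $w\le b$. For $H$ as above, apply Lemma 1 with $\theta=1$, $A=\Lambda(X^\star)$, $D=\Lambda(H)$ and $W=\Lambda(G)/\|\Lambda(G)\|_{op}$. It gives $\langle W,D\rangle\le2\sqrt r\,\|D\|_F$, which by Assumption 1 is
$$\langle G,H\rangle\le2\sqrt r\,\|\Lambda(G)\|_{op}\|H\|_F/\|\Lambda\|.$$
Dividing by $\|H\|_F$, taking the supremum and then the expectation yields $w\le b$. $\square$
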